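# Utility Maximizing Sequential Sensing Is PSPACE-Complete with Binary Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential sensing problem of Ferrari, Zhao and Scaglione, in which $N$ independent resources with static binary states are sensed one at a time and are utilized or discarded within a horizon $L$. For finite observation alphabets and $L$ in unary, we prove that deciding whether the optimal expected utility reaches a given value is PSPACE-complete. Hardness holds for every fixed sensing cost, with all numbers in unary, when each resource is observed through one of two fixed binary channels. On these instances it is also PSPACE-hard to approximate the optimum within relative error $L^{-3}$. Unless the polynomial hierarchy collapses, policies of polynomial size cannot guarantee this accuracy, even with unlimited precomputation. If one noiselessly observed resource is added, approximating its optimal stopping threshold within $L^{-6}$ is PSPACE-hard under Turing reductions.

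## I. Introduction

We ask how accurately the following problem can be solved by an efficient algorithm. An agent holds $N$ resources, each either good or bad, and can take one noisy measurement per unit of time. At any time she may commit to a resource. It then pays a reward or charges a penalty, according to its state, until a deadline $L$.

Ferrari, Zhao and Scaglione [1] cast this problem as a partially observable Markov decision process (POMDP) and showed that the optimal stopping rule has two thresholds per resource. They regarded the thresholds and the selection rule as intractable, and replaced them by single-resource thresholds and an index. General hardness results do not show that such a compromise is necessary. Here the states are independent and never change, all measurements take the same time, and the resources interact only by delaying one another.

### A. Main Results

In Section III we prove that the problem, formalized in Section II, is PSPACE-complete. It has no fully polynomial approximation scheme unless P = PSPACE (Theorem 1). The hard instances have polynomially bounded numbers, and the sensing cost can be any fixed value, including zero. Observations are binary, which is the smallest possible alphabet. They come from a fixed Z-channel or its mirror image.

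In Section IV we apply this to the design proposed in [1]. Unless the polynomial hierarchy collapses, no index or threshold table of polynomial size guarantees a fraction $1-L^{-3}$ of the optimum (Corollary 1). With one noiselessly observed resource added, the optimal thresholds are themselves PSPACE-hard to approximate (Corollary 2). An example shows that the monotonicity in time proved in [1] for one resource fails for two.

Our results do not exclude approximation to within a fixed constant error.

### B. Related Work

Sequential testing goes back to Wald [2], and its active form to Chernoff [3]. For several processes with delay costs, Cohen, Zhao and Swami [4] gave optimal index policies when switching is forbidden. Cohen and Zhao [5] and Xing and Fellouris [6] allow switching, and prove optimality as the error probabilities vanish. These works do not give computational lower bounds.

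Finite-horizon POMDPs are PSPACE-complete [7], [8], and restless bandits are PSPACE-hard [9]. Those reductions use state transitions that are absent here.

Several problems with independent static alternatives are also known to be hard. Madani, Lizotte and Greiner [10] proved NP-hardness of budgeted selection among coins with unequal sampling costs, and asked about unit costs. Dean, Goemans and Vondrák [11] obtained PSPACE-hardness results for stochastic knapsack by encoding formulas in the digits of item sizes. Pandora's problem is NP-hard with nonobligatory inspection [12] and with batches [13]. Scheduling with controllable processing times, a deterministic analogue of choosing how long to sense, is NP-hard [14]. We know of no earlier hardness result, even NP-hardness, for the model of [1].

The closest technique is that of Papadimitriou, Pollner, Saberi and Wajc [15], who build on [16] to prove PSPACE-hardness of approximating online stochastic matching. Our Lemma 1 adapts their idea of using literals as bins and testing a random clause. We also use Lagrangian prices for time slots, in the spirit of Whittle [17], and let them depend on future observations, as in information relaxations [18].

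In matching, the graph and the arrival order are part of the input. The sensing model has neither, and our main task is to produce both from priors, rewards and penalties alone.

## II. Problem Formulation

### A. Problem Statement

We use the model of [1]. The states $s_i\in\{0,1\}$ are independent, with $\omega_i=P(s_i=0)$, and $0$ means good. At each time $0,\dots,L-1$ the agent may utilize or discard any pending resources. If some remain pending, she senses one of them, say $i$, and receives an observation with law $f^i_{s_i}$. Observations are independent given the states. *Slot $k$* is the sensing operation whose result becomes available at time $k$.

Let $\tau_i$ be the time of the decision on resource $i$. We require $\tilde\tau=\max_i\tau_i\le L-1$, and the slots used are $1,\dots,\tilde\tau$. With sensing cost $c\ge0$, the utility is
$$U=-c\tilde\tau+\sum_{i=1}^N (L-\tau_i)R_i .$$
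Here $R_i=r_i>0$ if $i$ is utilized and good, $R_i=-\rho_i<0$ if it is utilized and bad, and $R_i=0$ if it is discarded. The maximum $U^*$ of $\mathbb E[U]$ is attained by a deterministic policy. We call a resource *unprofitable untested* if $r_i\omega_i\le\rho_i(1-\omega_i)$.

### B. A Computational Formulation

An instance has rational data, explicitly listed finite observation laws, and $L$ in unary. For $s\in\{0,1\}$, the *sensor of type $s$* outputs $1$ with probability $3/5$ when the state is $s$, and outputs $0$ in all other cases. Thus a $1$ from a type-0 sensor proves the resource good, and a $1$ from a type-1 sensor proves it bad.

An instance is *simple* if it uses only these two sensors and all numerators and denominators are written in unary. We generate observations from an independent noise sequence attached to each resource. The first observation of a resource is therefore defined whether or not it is ever sensed.

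## III. The Complexity of Sequential Sensing

The reduction uses resources that can be sensed either once early or twice late, with almost equal value. Late samples fall into blocks, and the blocks that represent bins have room for all but one of their resources. Sensing a resource early therefore acts as picking a bin.

Other resources leave a random amount of work after their first sample, which moves the expected end of the early phase. Each resource is tuned to prefer a particular distance from that end. In this way chance determines which picks are available.

### A. A Game with Random Menus

A *menu game* has $T$ rounds, bins $1,\dots,T$, and nonempty menus $M_t^0,M_t^1\subseteq\{1,\dots,T\}$. Every bin lies in some menu. In round $t$ a fresh fair bit $y_t$ is revealed, and the player picks a bin from $M_t^{y_t}$. She wins if all her picks are distinct.

A game is *positive* if some strategy always wins. It is *negative* if every strategy loses with probability at least $1/(2T)$.

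**Lemma 1.** *It is PSPACE-hard to distinguish positive from negative menu games.*

*Proof.* See Appendix A. ∎

### B. Encoding the Game in the Sensing Order

Fix a menu game, and put $h=T+1$ and $e_t=\frac94(T-t)+\frac12$. We create the following *active* resources, each with a target $b_i\in[0,3h]$ and a block number.

| Resource | Target $b_i$ | Block | Sensor type |
|---|---|---|---|
| coin $t$, for $1\le t\le h$ | $e_{t-1}+\frac14$ | $0$ | 0 |
| menu $(t,y,v)$, for $v\in M_t^y$ | $e_t+1+\frac y2$ | $v$ | 1 |
| spare $t$, for $1\le t\le T$ | $e_t+2$ | $0$ | 1 |
| spare $h$ | $0$ | $0$ | 1 |

Menu and spare resources are called *choice* resources. Let $m$ be the larger of the number of active resources and a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute.

The *bit* of a coin resource is $1$ if its first observation is $0$, and $0$ otherwise. Let $S$ be the sum of these bits, and put
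$$J=h+T+\lceil S/2\rceil\le 3h .$$

An *opening* is a deterministic rule that names distinct active resources $i_1,i_2,\dots$ in slots $1,2,\dots$. It learns the bit of each coin resource that it names, and stops once it has named all the coin resources. Its cost is
$$C=\sum_k (J-k-b_{i_k})^2=O(m^3).$$
Let $\mathcal R$ be the event that it names two menu resources of the same bin. Let $S_t$ be the sum of the first $t$ bits that it learns, and put $y_t=S_t \bmod 2$.

Every strategy for the game defines a *canonical* opening. For $t=1,\dots,T$, it names in turn:

1. coin $t$;
2. spare $t$, but only if $\lfloor S_t/2\rfloor>\lfloor S_{t-1}/2\rfloor$;
3. menu $(t,y_t,v)$, where $v$ is the strategy's pick after $y_1,\dots,y_t$.

It then names coin $h$.

**Lemma 2.** *Suppose that the bits are independent and fair. There is a number $C^*$, computable in polynomial time, such that every canonical opening has $\mathbb E[C]=C^*$. If the game is negative, every opening satisfies*
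$$\mathbb E[C+\mathbf 1_{\mathcal R}]\ge C^*+\frac1{32T}.$$

*Proof.* The conditional mean of $J-k$ serves as a clock whose fractional part records $y_t$. See Appendix B. ∎

### C. The Sensing Instance

Assume for now that $c\le1$. Set
$$\gamma=m^{-10},\qquad \eta=4m^{-9},\qquad g=m^{-14},\qquad L=m^{20},$$
and let $\mu=3-\eta$ and $\beta_v=4-v\gamma$ for $0\le v\le T$. Let $n_v\ge1$ be the number of menu resources of bin $v$. Define
$$K_{-1}=J,\qquad K_0=J+2h,\qquad K_v=K_{v-1}+2(n_v-1)\quad(1\le v\le T),$$
and put $K=K_T=O(m)$. *Block $v$* consists of the slots $K_{v-1},\dots,K_v$, so consecutive blocks share one slot.

The *price* of slot $k$ is $\pi_k=\sum_{j=k+1}^L\lambda_j$, where
$$\lambda_j=\begin{cases}5,& j\le J,\\ \beta_v,& K_{v-1}<j\le K_v,\\ \mu,& j>K.\end{cases}$$
Prices depend on $S$, and the agent need not know them. For $k\le L-1$ they satisfy $\pi_k\ge\mu(L-k)>c$. Define
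$$F(w,k)=(L-k)w-\pi_k,\qquad \sigma(w)=\sum_{j=1}^L(w-\lambda_j)^+,$$
$$\Delta(w,k)=\sigma(w)-F(w,k)=\sum_{j\le k}(w-\lambda_j)^++\sum_{j>k}(\lambda_j-w)^+ .$$
Three facts follow directly.

- $\Delta(5,k)$ is zero for $k\le J$ and at least $1$ otherwise.
- $\Delta(\beta_v,k)$ is zero in block $v$ and at least $\gamma$ outside it.
- $F(w,k)\le0$ for $w\le\mu$, and $F(\mu,k)=0$ for $k\ge K$.

For an active resource $i$, put $W_i=\sigma(5)+gb_i(L-J)+gb_i^2/2$. Then
$$F(5+gb_i,k)=W_i-\Delta(5,k)+B_i(k),\tag{1}$$
where
$$B_i(k)=gb_i(J-k)-\tfrac g2b_i^2=\tfrac g2\left[(J-k)^2-(J-k-b_i)^2\right].\tag{2}$$

We now specify the parameters.

*Coin resources.* With $p_i=\frac12+\frac{gb_i}{10}$, take
$$\omega_i=\tfrac53(1-p_i),\qquad r_i=\frac{5+gb_i}{1-p_i},\qquad \rho_i=60 .$$
The bit equals $1$ with probability $p_i$. The joint law of the bits is therefore within total variation distance $O(gm^2)$ of the fair law.

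*Choice resources.* For resource $i$ with block $v$, define $q_i$ by requiring
$$(2-q_i)\sigma(\beta_v)-\beta_v=W_i\qquad\text{when }S=0.\tag{3}$$
Take $\omega_i=1-\frac53q_i$, and write $u_n=r_i\omega_i-\rho_i(1-\omega_i)(2/5)^n$. Choose $r_i$ and $\rho_i$ so that
$$u_1=5+gb_i,\qquad u_2=(2-q_i)\beta_v .$$

*Fillers.* Add $L$ resources with type-0 sensors, $\omega_i=\mu/6$, $r_i=10$ and $\rho_i=60$.

The *weight* of a sample of a type-0 resource $i$ is $r_i$ times the conditional probability, given the past, that this sample is the first $1$ from $i$.

**Lemma 3.** *This is a simple instance, constructible in polynomial time, with the following properties.*

*(a) Every resource is unprofitable untested, with $r_i\le11$ and $\rho_i=O(m^9)$.*

*(b) For a choice resource, $\eta/3\le q_i\le2\eta$, and $0<u_n\le u_2+2$ for $n\ge1$. For every value of $S$, the two sides of (3) differ by $O(m^{-18})$.*

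*(c) The first sample of a coin resource has weight $5+gb_i$. If its bit is $1$, the second has weight $4$. The first sample of a filler has weight $\mu$. All other type-0 samples have weight at most $\mu$.*

*Proof.* See Appendix C. ∎

### D. The Optimal Utility

Fix a deterministic policy. For a type-0 resource $i$, let $Y_i$ be the sum of $F(w,k)$ over its samples, where $w$ is the weight and $k$ is the slot.

The *plan* of a choice resource $i$ is the list $k_1<\dots<k_n$ of slots in which it would be sensed if it were good, with the states and noise of all other resources unchanged. Put $Y_i=0$ if $n=0$. Otherwise put
$$Y_i=(L-k_n)u_n-\sum_{j=1}^nP_{j-1}\pi_{k_j},\qquad P_j=\omega_i+(1-\omega_i)(2/5)^j .$$
Finally, let
$$X=\sum_{k=1}^{\tilde\tau}(\pi_k-c)+\sum_iY_i .$$

A policy is *prompt* if it obeys two rules.

- It utilizes a type-0 resource as soon as that resource shows a $1$, and never otherwise.
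- It discards a type-1 resource as soon as that resource shows a $1$. Otherwise it utilizes the resource immediately after its last sample, or discards it if it is never sensed.

**Lemma 4.** *Every deterministic policy has $\mathbb E[U]\le\mathbb E[X]$, with equality for prompt policies.*

*Proof.* See Appendix D. ∎

We compare $X$ with the following function of $S$:
$$\Gamma=\sum_{k=1}^{L-1}(\pi_k-c)+\sum_{i\text{ active}}W_i+S\sigma(4)+\frac g2\sum_{k=1}^J(J-k)^2 .$$
The law of $S$ is a convolution of Bernoulli laws. Hence the benchmark $\bar U=\mathbb E[\Gamma]-\frac g2C^*$ is computable in polynomial time.

A coin resource is *in place* if its first sample lies in a slot $k\le J$ and, when its bit is $1$, its second sample lies in block $0$. A choice resource is *in place* if its plan is either one slot $k\le J$ or two slots in its block. First samples of coin resources and samples of one-slot plans are called *early*.

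**Lemma 5.** *For every deterministic policy, the following hold.*

*(a) Always, $X\le\Gamma+O(gm^3)$.*

*(b) If some active resource is not in place, then $X\le\Gamma-\gamma/4$.*

*(c) Suppose that all choice resources are good and all active resources are in place. Then the early samples occupy exactly the slots $1,\dots,J$ or $1,\dots,J-1$, and each bin has exactly one early menu resource. If $i_k$ is the resource sensed in slot $k$, then*
$$X\le\Gamma-\frac g2\sum_{k\text{ early}}(J-k-b_{i_k})^2+O(m^{-17}).$$

*Proof.* See Appendix E. ∎

**Lemma 6.** *If the game is positive, then $U^*\ge\bar U-O(m^{-16})$.*

*Proof.* A winning strategy fills every block exactly, and the rare bad choice resources cause only a second-order loss. See Appendix F. ∎

**Theorem 1.** *Fix a rational $c\ge0$. For the instances of Section II-B, deciding whether $U^*\ge\theta$ is PSPACE-complete. It remains so for simple instances with $\theta$ in unary. On simple instances it is also PSPACE-hard to compute a number within $L^{-3}U^*$ of $U^*$. In particular, there is no fully polynomial approximation scheme unless P = PSPACE.*

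*Proof.* For membership, evaluate the dynamic program depth first over histories, multiplying each value by the probability of its history. The depth is at most $L$. All values have a common denominator of polynomial bit length, namely the $L$-th power of the product of the input denominators. Thus polynomial space suffices.

For hardness, we may assume $c\le1$. Otherwise we build the instance for cost $1$ and multiply all rewards and penalties by $c$.

Suppose that the game is negative, and fix a deterministic policy. It defines an opening as follows. Simulate the policy, answering $0$ for choice resources, for as long as it senses active resources not sensed before. If it stops or senses anything else, name the remaining coin resources in order. For this opening, $Q=C+\mathbf 1_{\mathcal R}$ is a function of the bits, and $0\le Q=O(m^3)$.

We claim that, whenever all choice resources are good,
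$$X\le\Gamma-\tfrac g2Q+O(m^{-17}).\tag{4}$$
If some active resource is not in place, this follows from Lemma 5(b), because $gQ=O(m^{-11})$ and $\gamma=m^{-10}$. Otherwise Lemma 5(c) shows that the opening is an initial segment of the early samples. Hence $\mathcal R$ does not occur and $C$ is at most the sum in Lemma 5(c), which gives (4).

Some choice resource is bad with probability $O(m\eta)$. In that case Lemma 5(a) gives (4) with an additional error $O(gm^3)$. Replacing the law of the bits by the fair law changes $\mathbb E[Q]$ by $O(gm^5)$. Lemmas 2 and 4 therefore give
$$\mathbb E[U]\le\bar U-\frac g{64T}+O\!\left(m^{-17}+gm^4\eta+g^2m^5\right)\le\bar U-\frac{m^{-15}}{64}+O(m^{-17}).$$

Let $\theta$ be $\bar U-m^{-15}/128$, rounded to a multiple of $m^{-16}$. Together with Lemma 6, and since $m$ is large, we obtain
$$\begin{aligned}\text{positive game}&\ \Longrightarrow\ U^*\ge\theta+m^{-16},\\ \text{negative game}&\ \Longrightarrow\ U^*\le\theta-m^{-16}.\end{aligned}\tag{5}$$
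Fewer than $L$ resources can be sensed, and the others are unprofitable. Thus $0\le U^*\le11L^2$, and $L^{-3}U^*\le 11m^{-20}$. Both hardness claims now follow from (5) and Lemma 1. ∎

**Remark 1.** Zero likelihoods are not essential. In the constructed instances $|U|=O(L^2)$. Replacing each zero probability in the sensors by $L^{-4}$ changes the law of a run by at most $L^{-3}$ in total variation. Every expected utility then changes by $O(1/L)$, which is negligible in (5). So the hardness persists with finite Kullback–Leibler divergences.

**Remark 2.** If all sensors have type 0 and all resources are unprofitable untested, the problem is easy. The argument of Appendix D bounds the expected utility by $\mathbb E\sum_{k\le\tilde\tau}[(L-k)w_k-c]$, where $w_k$ is the weight in slot $k$, and prompt policies attain the bound. The weights of each resource are nonincreasing on every sample path. Sensing the largest current weight while $(L-k)w_k>c$ therefore maximizes the sum on every path. This is the classical deteriorating case of the bandit problem [19].

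## IV. Applications

### A. Low-Complexity Policies

The policy of [1] computes thresholds in advance and evaluates an index at run time. The next result limits every refinement of this design. Polynomial bounds refer to the size of the instance.

**Corollary 1.** *Fix $c\ge0$, and call a policy accurate if $\mathbb E[U]\ge(1-L^{-3})U^*$.*

*(a) If a randomized polynomial-time algorithm implements an accurate policy on every simple instance, then PSPACE = BPP.*

*(b) If every simple instance has an accurate policy whose map from histories to actions is a circuit of polynomial size, then PSPACE = MA. In that case the polynomial hierarchy collapses.*

*Proof.* The utility is polynomially bounded. By Hoeffding's inequality, polynomially many simulated runs estimate the expected utility of a policy within $m^{-16}/4$, with probability at least $2/3$. By (5), an accurate policy earns at least $\theta+m^{-16}/2$ in the positive case. No policy earns more than $\theta-m^{-16}$ in the negative case. This proves (a).

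For (b), the prover sends the circuit and the verifier runs the same test. An illegal action is interpreted as discarding all pending resources. ∎

### B. The Optimal Thresholds

Let $\mathcal B$ be any set of resources that are unprofitable untested. Let $U_\ell$ be its optimal utility with horizon $\ell$, so that $U_1=0$. Add a resource $0$ that is observed without noise and has $r_0=\rho_0=R>0$.

With $\ell$ instants left and all resources pending, let $\nu(\ell)$ be the least belief $\omega_0\ge\frac12$ at which utilizing resource $0$ immediately is optimal. The other beliefs are held at their priors. This is the upper threshold of [1, Theorem 1].

**Lemma 7.** *If $\ell\ge2$ and $R\ge2(U_\ell-U_{\ell-1}+c)$, then*
$$\nu(\ell)=\frac{\ell-(U_\ell-U_{\ell-1}+c)/R}{\ell+1}.$$

*Proof.* The threshold balances the value of testing resource $0$ against delaying $\mathcal B$ by one slot. See Appendix G. ∎

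**Corollary 2.** *For a simple instance enlarged by such a resource, computing $\nu(\ell)$ within $L^{-6}$ for a given $\ell\le L$ is PSPACE-hard under polynomial-time Turing reductions.*

*Proof.* By scaling, assume $c\le1$. Let $\mathcal B$ be the instance of Section III, and take $R=L^3$. Lemma 7 applies for $2\le\ell\le L$ and gives
$$U_L=\sum_{\ell=2}^L\big[R\big(\ell-(\ell+1)\nu(\ell)\big)-c\big].$$
The approximate thresholds determine $U_L$ within $O(1/L)$, which decides (5). ∎

**Example.** Take $c=0$ and $R=6/5$. Let $\mathcal B$ be one type-1 resource with $\omega=\frac12$, $r=2$ and $\rho=5$. It becomes profitable only after two zeros, so $U_2=0$ and $U_3=3/5$. Lemma 7 gives
$$\nu(3)=\tfrac58<\tfrac23=\nu(2).$$
The upper threshold rises as the deadline approaches, so [1, Lemma 2] does not extend to two resources. If the belief on the other resource is close to $0$, then $\nu(3)=\frac34$ instead. The thresholds thus depend on the other beliefs, as well as on the time and the pending set.

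## V. Conclusions

Optimal finite-horizon sensing is PSPACE-complete with independent static states, two fixed binary sensors and polynomially bounded numbers. Under standard complexity assumptions, the policy of [1] cannot be refined into an efficient optimal policy or a fully polynomial approximation scheme. We have not determined whether every fixed accuracy can be reached in polynomial time, or whether hardness persists for the exponential observations used in [1] for spectrum sensing.

## Appendix

### A. Proof of Lemma 1

Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $\frac12$ [20]. Apply the Cook–Levin reduction to the verifier's final test, letting the prover set the auxiliary variables last. This gives a CNF formula on ordered variables $x_1,\dots,x_a$, each set either by a player or by a fair bit. On a yes-input the player can always satisfy the formula. On a no-input every strategy fails with probability at least $\frac12$.

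Repeat clauses until their number $d\ge2$ is a power of two. Attach them to the leaves $d,\dots,2d-1$ of the binary tree in which node $j$ has children $2j$ and $2j+1$. The bins are the $2a$ literals and the nodes $2,\dots,d-1$. Put $G_1=\emptyset$ and $G_j=\{j\}$ for $2\le j<d$. For a leaf $j$, let $G_j$ be the set of literals of its clause. The rounds are as follows.

1. There is one round per variable $x$, in order. For a player's variable both menus are $\{x,\bar x\}$. For a random variable they are $\{x\}$ and $\{\bar x\}$. The picked literal is declared false.
2. There is one round per node $j=1,\dots,d-1$, with menus $G_j\cup G_{2j}$ and $G_j\cup G_{2j+1}$.
3. There are $a-1$ final rounds, in which both menus consist of all literals.

Thus there are $T=2a+d-2\ge d$ rounds and equally many bins. The bits of the second stage trace a path from the root to a uniform leaf, independently of the assignment.

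In a winning play, the root picks from the set $G$ of its child on the path. If that child is internal, its own bin is now taken, so it must do likewise. By induction, a previously unpicked literal of the leaf's clause is picked, and so that clause is satisfied. On a no-input the player therefore loses with probability at least $1/(2d)\ge1/(2T)$.

On a yes-input she first obtains a satisfying assignment. At each node she already knows whether it lies on the path. Off the path, she picks the node's own bin. On the path, she picks the next node, or a true literal at the last step. This uses each node bin once and $a+1$ distinct literals. The final rounds take the remaining literals. ∎

### B. Proof of Lemma 2

Taken in the order in which they are learned, the bits are independent and fair. Let $\mathcal F_t$ be generated by the first $t$ of them. Let $k_1<\dots<k_h$ be the slots of the coin resources, with $k_0=0$. Everything named up to slot $k_{t+1}$ is $\mathcal F_t$-measurable.

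Put $J_t=\mathbb E[J\mid\mathcal F_t]$ and $d_t=\mathbb E[(J_t-J_{t-1})^2\mid\mathcal F_{t-1}]$. For $t\le T$ the parity of $S$ is conditionally fair, so
$$J_t=2T+1+\frac{S_t}2+\frac{T-t+2}4 .$$
Hence $d_t=\frac1{16}$ for $t\le T$, and $d_h=(1-y_T)/4$. The canonical slot of coin $t$ is $\hat k_t=2t-1+\lfloor S_{t-1}/2\rfloor$, and
$$J_t-\hat k_{t+1}=e_t+\frac{y_t}2\qquad(0\le t\le T).\tag{6}$$

The coin targets $a_t=e_{t-1}+\frac14$ decrease with $t$. By the rearrangement inequality, assigning $a_t$ to slot $k_t$ for every $t$ cannot increase $C$. A slot $k$ with $k_t<k\le k_{t+1}$ and target $b$ then has conditional expected cost
$$(J_t-k-b)^2+\sum_{u>t}\mathbb E[d_u\mid\mathcal F_t].$$
Summing over slots gives
$$\mathbb E[C]\ge\mathbb E\sum_{t=1}^h\big[(J_{t-1}-k_t-a_t)^2+d_tk_t\big]+\mathbb E\sum_{t=0}^T\sum_{k_t<k<k_{t+1}}(J_t-k-b_{i_k})^2,\tag{7}$$
with equality if the coins are named in order.

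By (6), $J_{t-1}-\hat k_t-a_t=\pm\frac14$. Write $k_t=\hat k_t+j$. Since $0\le d_t\le\frac14$, the bracket in (7) is at least
$$\tfrac1{16}+d_t\hat k_t+j^2-\tfrac34|j|,$$
with equality when $j=0$. Define $C^*=h/16+\sum_t\mathbb E[d_t\hat k_t]$. Each expectation is taken over a binomial variable, so $C^*$ is independent of the opening and computable in polynomial time.

In a canonical opening, the menu resource of round $t$ occupies slot $\hat k_{t+1}-1$. If spare $t$ is used, it occupies slot $\hat k_{t+1}-2$ and $y_t=0$. By (6) the last sum in (7) vanishes, so $\mathbb E[C]=C^*$.

For a general opening, call a run *punctual* if $k_t=\hat k_t$ for all $t$ and the last sum in (7) vanishes. The numbers squared in that sum are multiples of $\frac14$. Therefore
$$\mathbb E[C]\ge C^*+\tfrac1{16}P(\text{not punctual}).$$
In a punctual run, for $1\le t\le T$, slot $k_{t+1}-1$ holds a choice resource with target $e_t+1+y_t/2$. Only the menu resources $(t,y_t,v)$ have this target.

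Now define a strategy for the game. The variables $y_t$ are independent and fair, and $y_1,\dots,y_t$ generate $\mathcal F_t$. In round $t$, pick $v$ if slot $k_{t+1}-1$ holds $(t,y_t,v)$, and pick arbitrarily from the menu otherwise. This strategy wins on every punctual run outside $\mathcal R$. In a negative game it follows that $P(\text{not punctual})+P(\mathcal R)\ge1/(2T)$, which proves the claim. ∎

### C. Proof of Lemma 3

For $\mu\le w\le5$, we have $\sigma(w)=(w-\mu)(L-J)+O(m)$, and the remainder does not depend on $S$. Thus (3) gives $q_i=O(1)$. For general $S$, the left side of (3) minus the right side equals $\kappa(L-J)+\kappa'$. Here $\kappa'=O(m)$ does not depend on $S$, and
$$\kappa=(2-q_i)(\beta_v-\mu)-(5+gb_i-\mu).$$
The difference vanishes at $S=0$, so $\kappa=O(m/L)$. Since $J$ varies by at most $m$, the difference is always $O(m^2/L)=O(m^{-18})$.

Rearranging the formula for $\kappa$ gives
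$$q_i(\beta_v-\mu)=\eta-2v\gamma-gb_i-\kappa .$$
We have $0\le2v\gamma\le\eta/2$, $gb_i+|\kappa|=O(m^{-13})$ and $\beta_v-\mu=1+O(\eta)$. Hence $\eta/3\le q_i\le2\eta$.

Put $D=u_2-u_1$, so that $3-O(\eta)\le D\le3$. Solving for the parameters gives
$$\rho_i(1-\omega_i)=\tfrac{25}6D,\qquad r_i\omega_i=u_2+\tfrac23D,\qquad u_0=u_1-\tfrac52D<0 .$$
The sequence $u_n$ increases to $r_i\omega_i$. This proves (b), and (a) for choice resources. For coin resources and fillers, $r_i\le11$ and $r_i\omega_i<9<\rho_i(1-\omega_i)$.

A type-0 resource with belief $\omega$ that has shown no $1$ has weight $\frac35r_i\omega$. A $0$ multiplies its belief by $\frac25/(1-\frac35\omega)\le1$, and after a $1$ all its weights are zero. For a coin resource the first weight is $5+gb_i$, and the first factor is $2/(5p_i)=4/(5+gb_i)$. The next factor is $\frac23+O(gm)$, so the third weight is at most $\frac83+O(gm)<\mu$. The first weight of a filler is $\mu$. This proves (c).

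Finally, $\sigma(\beta_v)$, $W_i$, $\beta_v$, $\mu$ and $gb_i$ are polynomially bounded multiples of $g/32$. Each parameter is obtained from them by a bounded number of arithmetic operations. All numerators and denominators are therefore polynomial in $m$. ∎

### D. Proof of Lemma 4

Let $\Pi_i$ be the total price of the slots in which $i$ is sensed. On every run,
$$U=\sum_{k=1}^{\tilde\tau}(\pi_k-c)+\sum_i\big[(L-\tau_i)R_i-\Pi_i\big].$$

Let $i$ have type 0. If it has shown no $1$ by time $\tau_i$, its belief is at most its prior, so $R_i$ has nonpositive conditional mean. Otherwise $(L-\tau_i)R_i\le(L-k)r_i$, where $k$ is the slot of its first $1$. Conditioning on the past at each slot shows that $\mathbb E[(L-\tau_i)R_i]$ is at most the expected sum of $(L-k)w$ over its samples. Subtracting $\mathbb E[\Pi_i]$ gives the bound $\mathbb E[Y_i]$. This step needs no independence between $i$ and the prices.

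Let $i$ be a choice resource. Condition on the states and noise of all other resources, which fixes the prices and the plan of $i$. The run follows that plan until $i$ shows a $1$, so the $j$-th planned sample is reached with probability $P_{j-1}$. After a $1$ the resource is bad, and further sensing or utilization contributes nothing positive. If all $n$ planned observations are $0$, utilization contributes $u_n$ per unit time to the expectation. For $n\ge1$ it does so for at most $L-k_n$ units. Since $u_0<0$ and $u_n>0$ for $n\ge1$, the conditional mean of the bracket is at most $Y_i$.

For a prompt policy, all these inequalities are equalities. ∎

### E. Proof of Lemma 5

Let $\widehat W_i=W_i+\sigma(4)$ for a coin resource with bit $1$, and $\widehat W_i=W_i$ for every other active resource. Note that $W_i\ge1$ and $\sigma(4)\ge1$. Since $b_i\ge0$, (2) gives $B_i(k)\le gb_iJ=O(gm^2)$ for every slot $k$.

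Fillers have $Y_i\le0$. The first sample of a coin resource contributes (1). If its bit is $1$, a second sample in slot $k$ contributes $\sigma(4)-\Delta(4,k)$. Its other samples contribute at most zero.

For a choice resource, an empty plan has value $0$ and a one-slot plan has value (1). Since $P_1=1-q_i$, a two-slot plan has value
$$\begin{aligned}Y_i&=F(\beta_v,k_1)+(1-q_i)F(\beta_v,k_2)-\beta_v(k_2-k_1)\\&=W_i-\Delta(\beta_v,k_1)-(1-q_i)\Delta(\beta_v,k_2)-\beta_v(k_2-k_1-1)+O(m^{-18}).\end{aligned}\tag{8}$$
The value of a longer plan exceeds that of its first two slots by at most $(L-k_3)(2-P_2\mu)\le-\frac12$.

Thus every active resource has $Y_i\le\widehat W_i+O(gm^2)$. If it is not in place, this bound improves by $\gamma/2$. Summing over resources and using $\pi_k>c$ proves (a) and (b), because $gm^3=\gamma/m$.

Under the assumptions of (c), the plans coincide with the actual samples. The inequality in (c) follows by summing (1), (2) and (8).

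It remains to locate the samples. Call a sample *required* if it appears in the definition of being in place. Suppose that $x$ of the $n=h+\sum_vn_v$ choice resources are early. There are then $h+S+2n-x$ required samples, all in slots $1,\dots,K$. Since $K=J+2n-2T$, the number of these slots without a required sample is
$$z=x-T-\lfloor S/2\rfloor\ge0 .$$
Also $h+x\le J$, so $x\le T+\lceil S/2\rceil$ and $z\le1$.

If $h+x=J$, the early samples fill slots $1,\dots,J$. Otherwise $h+x=J-1$ and $z=0$. Every slot below $J$ then holds a required sample, which must be early.

Finally, fix $0\le v\le T$. The required late samples of blocks $v+1,\dots,T$ lie in slots $K_v,\dots,K$. They fill all but at most one of the slots $K_v+1,\dots,K$. Their number is therefore within $1$ of $K-K_v$. Both numbers are even, so they are equal. Taking differences, block $v\ge1$ receives exactly $2(n_v-1)$ late samples. Hence exactly one of its menu resources is early. ∎

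### F. Proof of Lemma 6

Fix a strategy that always wins, and use the following prompt policy.

1. Run its canonical opening. Then sense spare $h$ if $\lfloor S_h/2\rfloor>\lfloor S_{h-1}/2\rfloor$. Choice resources sensed so far are not sensed again.
2. For $v=0,\dots,T$, list two consecutive samples of every remaining choice resource of block $v$. In block $0$, also list one sample of every coin resource with bit $1$. Execute this list in order, skipping the second sample of a choice resource whose first observation is $1$.
3. Sense a fresh filler in every remaining slot up to $L-1$.

The first stage uses $h+T+\lfloor S/2\rfloor=J-y_h$ slots. If spare $h$ is sensed, it occupies slot $J$ and has target $0$. By (2), the terms $B_i$ of the early samples therefore sum to
$$\frac g2\Big[\sum_{k=1}^J(J-k)^2-C\Big].$$

The list has $S+2(h-\lfloor S/2\rfloor)=2h+y_h$ entries for block $0$. Since the strategy wins, it has $2(n_v-1)$ entries for each block $v\ge1$. If nothing is skipped, every entry lies in its block and the list ends at slot $K$.

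Let $Z$ be the number of bad choice resources. In the actual run, and in each run that defines a plan, at most $Z$ entries are skipped. Each listed sample thus moves at most $Z$ slots earlier and stays within $J,\dots,K$. Its loss $\Delta$ is at most $Zm\gamma$. Planned pairs remain consecutive.

At most $(Z-1)^+$ fillers are sensed before slot $K$, and each has $Y_i\ge-2Z$. All other fillers have $Y_i=0$. By (1) and (8),
$$X\ge\Gamma-\tfrac g2C-O(m^2\gamma Z)-2Z(Z-1)-O(m^{-17}).$$

Independence gives $\mathbb E[Z]=O(m\eta)$ and $\mathbb E[Z(Z-1)]=O(m^2\eta^2)$. Both terms involving $Z$ therefore have expectation $O(m^{-16})$. Lemma 2 and the total variation bound give $\mathbb E[C]=C^*+O(gm^5)$. The equality case of Lemma 4 completes the proof. ∎

### G. Proof of Lemma 7

In any policy, utilizations with negative conditional mean can be replaced by discards. After this change, advancing decisions or extending the horizon cannot reduce the expected utility. Hence $U_\ell\ge U_{\ell-1}$. Moreover, observations of resource $0$ are independent of $\mathcal B$. Deleting the slots spent on them shows that $\mathcal B$ contributes at most $U_\ell$, net of all sensing costs.

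Let the belief on resource $0$ be $\omega\ge\frac12$. The best utility obtainable by deciding on it immediately is
$$\ell R(2\omega-1)+U_\ell .$$
Untested resources of $\mathcal B$ are unprofitable, so the best utility obtainable by sensing resource $0$ first is
$$(\ell-1)R\omega-c+U_{\ell-1}.$$
The first expression is at least the second exactly when $\omega$ is at least the value stated in the lemma. By the assumption on $R$, that value is at least
$$\frac{\ell-1/2}{\ell+1}\ge\frac{\ell}{\ell+2}\ge\frac12 .$$

Any other policy, conditionally on the states and noise of $\mathcal B$, does one of two things. It either decides on resource $0$ untested at time $1$ or later, or first senses it in slot $2$ or later. Resource $0$ then contributes at most
$$\max\{(\ell-1)R(2\omega-1),\,(\ell-2)R\omega\}.$$
For $\omega\ge\ell/(\ell+2)$ this is at most $\ell R(2\omega-1)$, so such a policy does not improve on immediate utilization. ∎

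## References

[1] L. Ferrari, Q. Zhao and A. Scaglione, "Utility maximizing sequential sensing over a finite horizon," *IEEE Trans. Signal Process.*, 2017. arXiv:1705.05960.

[2] A. Wald, *Sequential Analysis*. Wiley, 1947.

[3] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[4] K. Cohen, Q. Zhao and A. Swami, "Optimal index policies for anomaly localization in resource-constrained cyber systems," *IEEE Trans. Signal Process.*, 2014. arXiv:1405.4098.

[5] K. Cohen and Q. Zhao, "Asymptotically optimal anomaly detection via sequential testing," *IEEE Trans. Signal Process.*, 2015. arXiv:1405.4659.

[6] Y. Xing and G. Fellouris, "Active sequential signal detection with asynchronous decisions," arXiv:2604.04755, 2026.

[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987.

[8] M. Mundhenk, J. Goldsmith, C. Lusena and E. Allender, "Complexity of finite-horizon Markov decision process problems," *J. ACM*, vol. 47, 2000.

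[9] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[10] O. Madani, D. J. Lizotte and R. Greiner, "Active model selection," in *Proc. UAI*, 2004. arXiv:1207.4138.

[11] B. C. Dean, M. X. Goemans and J. Vondrák, "Approximating the stochastic knapsack problem: The benefit of adaptivity," *Math. Oper. Res.*, vol. 33, 2008.

[12] H. Fu, J. Li and D. Liu, "Pandora box problem with nonobligatory inspection: Hardness and approximation scheme," in *Proc. STOC*, 2023.

[13] S. Dughmi, Y. H. Kalayci, V. Livanos and A. Prasad, "Batched Pandora's box," arXiv:2609.04059, 2026.

[14] H. Hoogeveen and G. J. Woeginger, "Some comments on sequencing with controllable processing times," *Computing*, vol. 68, 2002.

[15] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," in *Proc. EC*, 2021. arXiv:2102.10261.

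[16] A. Condon, J. Feigenbaum, C. Lund and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, 1997.

[17] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[18] D. B. Brown, J. E. Smith and P. Sun, "Information relaxations and duality in stochastic dynamic programs," *Oper. Res.*, vol. 58, 2010.

[19] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[20] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.
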